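# A Sharp Characterization of Bandits That Are Stationary over a Finite Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Kuang and Van Roy proved that a bandit is stationary exactly when no agent can distinguish it from a bandit with exchangeable rewards. Their theorem needs stationarity to hold forever. We prove an optimal quantitative version for bandits that are stationary only over $N$ timesteps. If each action has at most $m$ possible rewards, then a single exchangeable bandit reproduces the first $T$ timesteps of every adaptive agent's experience to within total variation distance $\min\{1,T^2/N,\sqrt m\,T/N\}$. This is optimal up to a universal constant for all values of the parameters. In relative entropy, we also obtain the optimal leading constant as $T/N\to0$. Our bounds do not depend on the number of actions, whereas earlier bounds that apply beyond $T\approx\sqrt N$ grow exponentially with it. We extend the result to non-stationary bandits and to noisy continuous rewards, and we show that high-probability guarantees for i.i.d. rewards carry over to the entire window.

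## 1 Introduction

Liu, Kuang and Van Roy [1] call a bandit stationary if the joint law of the rewards from a list of actions does not depend on the distinct timesteps at which those actions are taken. Their central result [1, Theorem 3] states that the stationary bandits are precisely those that an agent cannot distinguish from a bandit with exchangeable rewards. By de Finetti's theorem, an agent in such a bandit may therefore treat the rewards as conditionally i.i.d. Kausik, Tan and Tewari [2] later proved a related representation for more general decision processes.

Both results concern an infinite sequence of timesteps. Many environments are stationary only for a finite time, as when an agent serves $N$ customers who arrive in random order. The exact characterization then fails. We ask for how long an agent can continue to treat such an environment as exchangeable.

With a single action, this question is answered by the finite de Finetti theorems of Diaconis and Freedman [3] and Stam [4], and by their refinements [5, 6]. Han and Niles-Weed [7] and Liang and Han [8] treat observations made through one fixed noisy channel. A bandit agent, however, chooses what to observe on the basis of what it has seen. The closest result that allows such choices is due to Christandl and Toner [9], who in effect reveal the rewards of all $K$ actions. The alphabet then has size $m^K$. Once $K\ge\log_m N$, that approach guarantees a small error only for $T=o(\sqrt N)$.

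We remove the dependence on $K$ entirely. Stam's bound for a single action holds, with the same constant, for every adaptive policy and any number of actions (Theorem 1). With binary rewards, the error thus vanishes whenever $T=o(N)$. We give matching lower bounds (Theorem 2). We also give a two-sided version for arbitrary bandits (Theorem 3), from which the characterization in [1] follows as $N\to\infty$.

Two further results cover the whole window. If rewards are sufficiently noisy, the relative entropy stays bounded even at $T=N$ (Theorem 4). If each action has finitely many rewards, events that are sufficiently unlikely under i.i.d. rewards remain unlikely at $T=N$ (Theorem 5).

## 2 Existing Characterizations Need an Infinite Window or Few Actions

We first fix notation. A *bandit* with action set $\mathcal A=[K]=\{1,\dots,K\}$ is a stochastic process $R=\{R_t\}_{t\in\mathbb N}$ with values in $\mathbb R^K$. It is *exchangeable* if this infinite sequence is exchangeable. It is *$m$-valued* if the rewards of each action lie in a fixed set of at most $m$ numbers. We take $2\le m\le\infty$, where $m=\infty$ imposes no restriction. Logarithms are natural, and $N\ge2$ throughout.

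At timestep $t$, a policy $\pi$ draws $A_t\sim\pi(\cdot\mid H_{t-1})$ and observes $Y_t=R_{t,A_t}$. The history is $H_t=(A_1,Y_1,\dots,A_t,Y_t)$. Its law at time $T$, denoted by $P_T^\pi(R)$, is given by

$$
\mathbb P(A_{1:T}=a_{1:T},\,Y_{1:T}\in dy)=\prod_{t=1}^T\pi(a_t\mid a_{1:t-1},y_{1:t-1})\;\mathbb P\big((R_{t,a_t})_{t\in[T]}\in dy\big).\tag{1}
$$

We measure how well an agent can distinguish two bandits by

$$
d_T(R,R')=\sup_\pi\mathrm{TV}\big(P_T^\pi(R),P_T^\pi(R')\big),\qquad \mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|.
$$

Two bandits are *equivalent* in the sense of [1] if $d_T(R,R')=0$ for all $T$.

**Definition 1 (Stationarity over a Window).** A bandit is *$N$-stationary* if, for all $T\le N$ and all actions $a_1,\dots,a_T$, the law of $(R_{t_k,a_k})_{k\in[T]}$ is the same for all choices of distinct $t_1,\dots,t_T\in[N]$.

A bandit is stationary in the sense of [1] exactly when it is $N$-stationary for every $N$.

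**Existing Theorem 1 ([1, Theorem 3]).** *A bandit is stationary if and only if it is equivalent to an exchangeable bandit.*

The following example shows that no finite window suffices for this conclusion.

**Example 1 (A Shuffled Bernoulli Bandit).** Let $R_1,\dots,R_N$ list fixed vectors $x_1,\dots,x_N\in\{0,1\}^K$ in uniformly random order, and let later rewards be zero. This bandit is $N$-stationary. If $x_{i,a}$ is not constant in $i$, then $R_{1,a}$ and $R_{2,a}$ are negatively correlated. That is impossible in an infinite exchangeable sequence.

Existing results give approximate statements. For $m$-valued $N$-stationary bandits, the argument of [9, Lemma 5] yields an exchangeable $R'$ with

$$d_T(R,R')\le\min\{T(T-1)/(2N),\ m^KT/N\}.$$

Applying Stam's bound [4] to whole reward vectors improves the second term to $m^{K/2}T/N$. These bounds also cover an observer who sees all $K$ rewards, and for that observer their minimum is optimal up to a constant. Any further improvement must use the fact that an agent sees one reward per timestep.

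## 3 A Finite-Window Characterization of Stationarity

In this section, we state our main result, show that it is optimal, and extend it to arbitrary bandits. All proofs are in the Appendix.

### 3.1 Our Characterization

Let $m_*=\min\{m,N\}$, and define

$$
\Phi(N,T)=\sum_{j=1}^{T-1}\frac{T-j}{(N-j)^2},\qquad r_m(N,T)=\min\Big\{1,\ \frac{T(T-1)}{2N},\ \frac{\sqrt m\,T}{N}\Big\}.
$$

**Theorem 1 (Approximation by an Exchangeable Bandit).** *For every $m$-valued $N$-stationary bandit $R$, with any number of actions, there is an exchangeable bandit $R'$ such that, for all $T\le N$ and all policies $\pi$,*

$$
\mathrm{KL}\big(P_T^\pi(R)\,\|\,P_T^\pi(R')\big)\le(m_*-1)\,\Phi(N,T)\le\frac{(m_*-1)\,T(T-1)}{2(N-1)(N-T+1)}.
$$

*Moreover, $d_T(R,R')\le r_m(N,T)$.*

The bandit $R'$ depends on neither $T$ nor $\pi$. Given $R_{1:N}$, it draws every $R'_{t,a}$ independently from the empirical distribution of $R_{1,a},\dots,R_{N,a}$. In particular, it is strongly stationary in the sense of [1]. At $T=N$, the first bound is at most $(m_*-1)(1+\log N)$.

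The proof begins with the chain rule for relative entropy, as in [4] and in the chi-squared method of [10]. With one action, the observer knows which rewards have been used up, so each term in the chain rule is explicit. With several actions, the agent has only partial information about the used reward vectors, and its posterior is a ratio of permanents.

We show that after *any* history of length $t$, the identities of two future reward vectors have maximal correlation at most $1/(N-t-1)$. The tool is Alexandrov's inequality for permanents, known for its role in the proof of the van der Waerden conjecture [11]. The idea of reading such an inequality as a spectral bound comes from work on log-concave polynomials [12].

### 3.2 Optimality

The next theorem shows that no other choice of exchangeable bandit does substantially better.

**Theorem 2 (Matching Lower Bounds).** *There is a universal constant $c>0$ such that the following hold for all $K\ge1$, $m\ge2$ and $2\le T\le N$. Let $\pi$ be the policy that always selects action $1$.*

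1. *Some $m$-valued $N$-stationary bandit $R$ satisfies, for every exchangeable $R'$,*
$$\mathrm{KL}\big(P_T^\pi(R)\,\|\,P_T^\pi(R')\big)\ge\frac{(m_*-1)\,T(T-1)}{2N^2}.$$
2. *Some $m$-valued $N$-stationary bandit $R$ satisfies $d_T(R,R')\ge c\,r_m(N,T)$ for every exchangeable $R'$.*
3. *If $N$ is even, there are a two-valued $N$-stationary bandit $R$ and an event that has probability $1$ under $P_N^\pi(R)$ but at most $N^{-1/2}$ under $P_N^\pi(R')$ for every exchangeable $R'$.*

The worst-case total variation error is therefore

$$\Theta\big(\min\{1,\ T^2/N,\ \sqrt m\,T/N\}\big),$$

uniformly in all four parameters. The upper and lower bounds on relative entropy differ by a factor of at most $N^2/((N-1)(N-T+1))$, which tends to $1$ as $T/N\to0$. Part 3 forces relative entropy at least $\frac12\log N$ at $T=N$, so the logarithm above is necessary.

The lower bounds use only one action, and part 2 rests on an estimate of Gilboa and Gueron [13]. Together with Theorem 1, they show that adaptivity and additional actions do not change the worst-case rate.

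### 3.3 Application to Non-Stationary Bandits

We now drop the assumption of stationarity. For an injection $s:[T]\to[N]$, write $R^s=(R_{s(1)},\dots,R_{s(T)})$. The quantity

$$\Delta_{N,T}(R)=\max_{s,s'}d_T(R^s,R^{s'})$$

measures how much an agent's experience can depend on when it acts.

**Theorem 3 (Distance to Exchangeability).** *For every $m$-valued bandit $R$ and all $T\le N$,*

$$
\tfrac12\Delta_{N,T}(R)\ \le\ \inf_{R'\text{ exchangeable}}\ \max_s\,d_T(R^s,R')\ \le\ \Delta_{N,T}(R)+r_m(N,T).
$$

By Theorem 2, the additive term has the optimal order. Appendix D also deduces Existing Theorem 1 by letting $N\to\infty$.

## 4 Generalization to Noisy Rewards

For unrestricted real rewards, Theorem 2 rules out a small error beyond $T\approx\sqrt N$. Noise removes this obstacle. To quantify noise, we use the $\chi^2$ capacity, as in [7], together with Doeblin's overlap coefficient.

**Definition 2 (Capacity and Overlap).** Let $W=(W_1,\dots,W_N)$ be distributions on $\mathbb R$ with densities $w_i$ relative to a common measure $\lambda$. Their *capacity* and *overlap* are

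$$
\kappa(W)=\sup_\nu\int\frac{\mathrm{Var}_{i\sim\nu}(w_i(y))}{\mathbb E_{i\sim\nu}[w_i(y)]}\,\lambda(dy),\qquad\varepsilon(W)=\int\min_iw_i\,d\lambda,
$$

where $\nu$ ranges over distributions on $[N]$ and $0/0=0$.

Writing $\nu W=\sum_i\nu_iW_i$, we have

$$
\kappa(W)=\sup_\nu\sum_i\nu_i\,\chi^2(W_i\|\nu W)=\sup_\nu\int\frac{\sum_i\nu_iw_i^2}{\sum_i\nu_iw_i}\,d\lambda-1\le\int\max_iw_i\,d\lambda-1.\tag{2}
$$

Following [1], a random sequence $\{Q_t\}$ is a *sequence of reward distributions* for $R$ if, given that sequence, the $R_t$ are independent with laws $Q_t$. Let $Q_{t,a}$ denote the marginal for action $a$.

We say that $R$ has *capacity at most $\kappa$ and overlap at least $\varepsilon$* if some such sequence has the following property: almost surely, every list $(Q_{1,a},\dots,Q_{N,a})$ obeys these two bounds. A bandit can have many sequences of reward distributions, and any one of them may be used. By (2), the choice $Q_t=\delta_{R_t}$ shows that an $m$-valued bandit has capacity at most $m_*-1$.

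The *averaged bandit* $R'$ is defined by drawing all $R'_{t,a}$ independently from $\frac1N\sum_{i=1}^NQ_{i,a}$, given $\{Q_t\}$. It is exchangeable, and for $Q_t=\delta_{R_t}$ it is the bandit of Theorem 1.

**Theorem 4 (Noisy Rewards).** *Let $R$ be $N$-stationary with capacity at most $\kappa$, and let $R'$ be the averaged bandit. For all $T\le N$ and all policies $\pi$,*

$$\mathrm{KL}\big(P_T^\pi(R)\,\|\,P_T^\pi(R')\big)\le\min\{\kappa,\kappa^2\}\,\Phi(N,T).$$

*If the overlap is also at least $\varepsilon>0$, then*

$$\mathrm{KL}\big(P_T^\pi(R)\,\|\,P_T^\pi(R')\big)\le48\min\{\kappa,\kappa^2\}\,\log\Big(\frac{2e}{\varepsilon}\Big)\frac{T^2}{N^2}.$$

**Example 2 (Bernoulli Bandits).** Suppose that each $Q_{t,a}$ is Bernoulli with mean in $[\delta,1-\delta]$. We may take $\kappa=1$ and $\varepsilon=2\delta$. The bound becomes $48\log(e/\delta)\,T^2/N^2$.

**Example 3 (Gaussian Bandits).** Suppose that $Q_{t,a}=\mathcal N(\theta_{t,a},1)$ with $|\theta_{t,a}|\le\mu$. The capacity is at most $\mu\sqrt{2/\pi}$ by (2), and at most $e^{4\mu^2}-1$ by convexity of $\chi^2$. The overlap is at least $2\,\mathbb P(\mathcal N(0,1)>\mu)$. The bound becomes $O(\min\{\mu^4,\mu^3\}\,T^2/N^2)$.

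For one action and $T=N$, the orders $\mu^4$ and $\mu^3$ appear in [7, Corollary 1.3]. That paper controls the stronger $\chi^2$ divergence, under a weaker condition than overlap. Theorem 4 shows that the same orders hold in relative entropy for adaptive agents with arbitrarily many actions.

## 5 Application to Agent Design

When $T$ is close to $N$, the total variation error can be close to $1$. Performance guarantees can nevertheless be transferred, because they concern rare events.

**Theorem 5 (Rare Events Remain Rare).** *Let $R$ be $N$-stationary with capacity at most $\kappa$, and let $R'$ be the averaged bandit. For $T\le N$, put $C=1+2T/\max\{N-T,1\}\le2N+1$. For all policies $\pi$,*

$$1+\chi^2\big(P_T^\pi(R)\,\|\,P_T^\pi(R')\big)\le C^{2\kappa}.$$

*Consequently, a set of histories that has probability $\delta$ under $R'$ has probability at most $C^\kappa\sqrt\delta$ under $R$.*

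Part 3 of Theorem 2 shows that polynomial growth in $N$ is unavoidable at $T=N$.

**Corollary 1 (Transfer of Regret Bounds).** *Let $\mathcal V\subset[0,1]$ have $m$ elements, and let $B\ge0$. Suppose that a policy satisfies*

$$\mathbb P\Big(T\max_a\mathbb E[R_{1,a}]-\sum_{t=1}^TY_t>B\Big)\le\delta$$

*in every bandit with i.i.d. reward vectors in $\mathcal V^K$. Then, for $N\ge T$, in every $N$-stationary bandit with rewards in $\mathcal V$, the same policy satisfies*

$$
\mathbb E\Big[\frac TN\max_a\sum_{t=1}^NR_{t,a}-\sum_{t=1}^TY_t\Big]\le B+T(2N+1)^{m-1}\sqrt\delta.
$$

A confidence level with $\log(1/\delta)=O(m\log N)$ makes the last term at most $1$. Bernasconi et al. [14] show that some algorithms for i.i.d. inputs fail on randomly ordered inputs, and they give a template for modifying such algorithms. By Corollary 1, no modification is needed when the reward set is finite and the guarantee holds with sufficiently high probability.

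## 6 Conclusion

We have determined, up to a universal constant, how far a bandit that is stationary over a finite window can be from an exchangeable one. The answer depends on the number of rewards that one action can yield, and not on the number of actions. In relative entropy, we have also found the leading constant as $T/N\to0$. We have not determined the best constant in total variation or the best exponent in Theorem 5.

## A Organization of the Appendix

- Appendix B proves Theorem 1, along with two lemmas used later.
- Appendix C proves Theorem 2.
- Appendix D proves Theorem 3 and recovers Existing Theorem 1.
- Appendix E proves Theorem 4.
- Appendix F proves Theorem 5 and Corollary 1.

## B Proof of Theorem 1

We first reduce the problem to a comparison of two experiments. Fix a policy, a horizon $T\le N$, and a deterministic list $W^a=(W_1^a,\dots,W_N^a)$ for each action $a$. Write $w_i^a$ for the densities, and let $u$ be the uniform distribution on $[N]$.

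- In the *shuffled experiment*, $\sigma$ is a hidden uniform permutation of $[N]$, and $Y_t$ is drawn from $W^{A_t}_{\sigma(t)}$. Let $P$ be the law of $H_T$.
- In the *independent experiment*, $Y_t$ is drawn from $uW^{A_t}$. Let $P'$ be the law of $H_T$.

**Lemma 1 (Reduction to Fixed Lists).** *Let $R$ have reward distributions $\{Q_t\}$ and averaged bandit $R'$. Let $R^\sigma=(R_{\sigma(t)})_{t\in[N]}$, where $\sigma$ is a uniform permutation independent of $R$ and $\{Q_t\}$. Suppose that a deterministic bound on the $\mathrm{KL}$, $\chi^2$ or $\mathrm{TV}$ divergence of $(P,P')$ holds almost surely for the lists $W_i^a=Q_{i,a}$. Then the same bound holds for $(P_T^\pi(R^\sigma),P_T^\pi(R'))$. Moreover, if $R$ is $N$-stationary, then $P_T^\pi(R^\sigma)=P_T^\pi(R)$.*

*Proof.* Given $\{Q_t\}$, the histories in $R^\sigma$ and $R'$ have laws $P$ and $P'$. The first claim follows because all three divergences are jointly convex. If $R$ is $N$-stationary, then $(R_{\sigma(t),a_t})_{t\in[T]}$ and $(R_{t,a_t})_{t\in[T]}$ have the same law for every action sequence. Equation (1) gives the second claim. ∎

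The next lemma is the key step. We use **Alexandrov's inequality** [11]: if $c_1,\dots,c_{N-2},x\in\mathbb R^N$ have nonnegative entries and $z\in\mathbb R^N$ is arbitrary, then

$$
\mathrm{per}(c_1,\dots,c_{N-2},x,z)^2\ge\mathrm{per}(c_1,\dots,c_{N-2},x,x)\;\mathrm{per}(c_1,\dots,c_{N-2},z,z).
$$

Here $\mathrm{per}$ is the permanent of the matrix with the given columns. The inequality is usually stated for positive entries, and it extends to nonnegative entries by continuity.

**Lemma 2 (One Observation Reveals Little about Another Position).** *Let $D\subset[N]$ satisfy $n=N-|D|\ge2$. Let $\sigma$ be a random permutation with probabilities proportional to $\prod_{s\in D}c_s(\sigma(s))$, where each $c_s\ge0$. Let $I$ and $J$ be the values of $\sigma$ at two distinct positions outside $D$. If $Y$ has law $W_I$ given $\sigma$, then*

$$\mathbb I(J;Y)\le\frac{\kappa(W)}{(n-1)^2}.$$

*Proof.* The variables $(\sigma(s))_{s\notin D}$ are exchangeable. Let $\nu$ be their common law. Let $c$ denote the columns $(c_s)_{s\in D}$ followed by $n-2$ copies of the all-ones vector $\mathbf 1$. For all $f,g\in\mathbb R^N$,

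$$\mathbb E[f(I)g(J)]=\frac{\mathrm{per}(c,f,g)}{\mathrm{per}(c,\mathbf 1,\mathbf 1)}.$$

Suppose that $\mathbb E[f(I)]=0$. Alexandrov's inequality with $x=\mathbf 1$ and $z=f$ gives $\mathbb E[f(I)f(J)]\le0$. On the other hand, exchangeability gives

$$0\le\mathbb E\Big[\Big(\sum_{s\notin D}f(\sigma(s))\Big)^2\Big]=n\,\mathbb E[f(I)^2]+n(n-1)\,\mathbb E[f(I)f(J)].$$

Define $(\Psi f)(j)=\mathbb E[f(I)\mid J=j]$. This operator is self-adjoint on $L^2(\nu)$ and preserves the subspace of mean-zero functions. The two inequalities place its spectrum on that subspace in $[-1/(n-1),0]$. Hence, for every $f$,

$$\mathrm{Var}\big(\mathbb E[f(I)\mid J]\big)\le\frac{\mathrm{Var}(f(I))}{(n-1)^2}.$$

Given $J$, the density of $Y$ at $y$ is $\mathbb E[w_I(y)\mid J]$. Using $\mathrm{KL}\le\chi^2$, and then taking $f(i)=w_i(y)$ for each $y$, we obtain

$$\mathbb I(J;Y)\le\int\frac{\mathrm{Var}(\mathbb E[w_I(y)\mid J])}{\mathbb E[w_I(y)]}\,\lambda(dy)\le\frac{\kappa(W)}{(n-1)^2}.\qquad∎$$

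We can now prove Theorem 1.

*Proof.* **Relative entropy.** Suppose that $\kappa(W^a)\le\kappa$ for all $a$. In the shuffled experiment, let $\nu_t$ be the law of $\sigma(t+1)$ given $H_t$. Since $\sigma(t+1)$ is uniform,

$$M_t:=\mathbb I(\sigma(t+1);H_t)=\mathbb E[\mathrm{KL}(\nu_t\|u)].$$

Both experiments use the same policy, and $A_{t+1}$ is independent of $\sigma$ given $H_t$. The chain rule and the data-processing inequality therefore give

$$
\mathrm{KL}(P\|P')=\sum_{t=0}^{T-1}\mathbb E\big[\mathrm{KL}(\nu_tW^{A_{t+1}}\,\|\,uW^{A_{t+1}})\big]\le\sum_{t=0}^{T-1}M_t.\tag{3}
$$

The factors contributed by the policy cancel in Bayes' rule. Thus the law of $\sigma$ given $(H_t,A_{t+1})$ is proportional to $\prod_{s\le t}w^{A_s}_{\sigma(s)}(Y_s)$. For $t\le N-2$, Lemma 2 applies to this conditional law with $D=[t]$. Also, $(\sigma(t+2),H_t)$ has the same law as $(\sigma(t+1),H_t)$. It follows that

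$$
\begin{aligned}
M_{t+1}&=\mathbb I(\sigma(t+2);H_t)+\mathbb I(\sigma(t+2);Y_{t+1}\mid H_t,A_{t+1})\\
&\le M_t+\frac{\kappa}{(N-t-1)^2}.
\end{aligned}\tag{4}
$$

Since $M_0=0$,

$$\sum_{t=0}^{T-1}M_t\le\kappa\sum_{t=1}^{T-1}\sum_{j=1}^t\frac1{(N-j)^2}=\kappa\,\Phi(N,T).\tag{5}$$

Lemma 1, with $Q_t=\delta_{R_t}$ and $\kappa=m_*-1$, now gives the first inequality of the theorem.

**The closed form.** The case $T=1$ is trivial. Otherwise, put $b=N-T$ and $s=T-1$. We must show that

$$\sum_{k=1}^s\frac{k}{(b+k)^2}\le\frac{s(s+1)}{2(b+s)(b+1)}.$$

We fix $b\ge0$ and use induction on $s$. Equality holds at $s=1$. From $s-1$ to $s\ge2$, the two sides increase by

$$\frac{s}{(b+s)^2}\qquad\text{and}\qquad\frac{s(2b+s-1)}{2(b+1)(b+s)(b+s-1)},$$

respectively. The second increment is at least the first, because

$$(2b+s-1)(b+s)-2(b+1)(b+s-1)=(s-1)(b+s-2)\ge0.$$

**Total variation.** The independent experiment can be run by drawing $T$ independent uniform indices. Conditioned on these indices being distinct, it is the shuffled experiment. Hence $\mathrm{TV}(P,P')\le T(T-1)/(2N)$, as in [3], and Lemma 1 transfers this bound to $d_T(R,R')$.

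Finally, let $\tau=T/N$. If $\tau\le3/4$, the closed form gives $\Phi(N,T)\le\tau^2/(2(1-\tau))\le2\tau^2$. Pinsker's inequality then yields $d_T(R,R')\le\sqrt m\,\tau$. If $\tau>3/4$, this bound holds because $\sqrt m\,\tau>1$. ∎

## C Proof of Theorem 2

*Proof.* In each construction, action $1$ yields the contents of an urn with at least $N$ balls, in uniformly random order. Once the urn is empty, it repeats one fixed value from the urn. All other actions yield zero. Such a bandit is $N$-stationary.

Let $P$ be the law of the first $T$ draws. By de Finetti's theorem, the corresponding law in any exchangeable bandit is a mixture $P'=\int p^{\otimes T}\,\gamma(dp)$ of product laws on $\mathbb R^T$.

**Part 1.** Let the urn $x_1,\dots,x_N$ contain each of $1,\dots,m_*-1$ once, with the remaining balls equal to zero. Let $p_0$ be its empirical distribution.

We first show that $p_0^{\otimes T}$ is the best mixture. Maclaurin's inequality says that the average product of $T$ distinct entries of a nonnegative vector is at most the $T$th power of the average entry. For every $p$, it gives

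$$\mathbb E_P\Big[\prod_{t=1}^T\frac{p(\{Y_t\})}{p_0(Y_t)}\Big]\le\Big(\frac1N\sum_{i=1}^N\frac{p(\{x_i\})}{p_0(x_i)}\Big)^T\le1.$$

Integrating over $p$ and applying Jensen's inequality, we get

$$\mathrm{KL}(P\|P')-\mathrm{KL}(P\|p_0^{\otimes T})=-\mathbb E_P\Big[\log\frac{P'(\{Y_{1:T}\})}{p_0^{\otimes T}(Y_{1:T})}\Big]\ge0.$$

Let $p_t$ be the law of $Y_{t+1}$ given $Y_{1:t}$. By the chain rule,

$$\mathrm{KL}(P\|p_0^{\otimes T})=\sum_{t=0}^{T-1}\sum_y\mathbb E\Big[p_t(y)\log\frac{p_t(y)}{p_0(y)}\Big].$$

Since $\mathbb E[p_t(0)]=p_0(0)$, the terms with $y=0$ are nonnegative by Jensen's inequality. For each $y\in[m_*-1]$, we have $p_t(y)=1/(N-t)$ with probability $(N-t)/N$, and $p_t(y)=0$ otherwise. The corresponding term equals $\frac1N\log\frac N{N-t}\ge t/N^2$. Summing over $t$ and $y$ proves part 1.

**Part 2.** We use two published results.

- Gilboa and Gueron [13, Theorem 1.2] prove the following for a universal $c_0>0$. Let $2\le m'\le N'$ be powers of two, and let $2\le T\le N'$. For an urn with $N'/m'$ copies of each element of $[m']$, the laws of $T$ draws with and without replacement are at total variation distance at least $c_0\min\{1,T^2/N',\sqrt{m'}\,T/N'\}$.
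- Rinott [15] proves that the expectation of a Schur-concave function of a multinomial count vector is Schur-concave in the cell probabilities. In particular, it is largest when those probabilities are equal.

Choose the power of two $N'\in[N,2N)$. Let $m'$ be the largest power of two not exceeding $\min\{m,N'\}$, and use the urn just described. Let $U$ be the uniform law on $[m']^T$, and set $E=\{y:P(y)>U(y)\}$.

A sequence $y$ with counts $n_1,\dots,n_{m'}$ has probability

$$P(y)=\frac{\prod_j(N'/m')_{n_j}}{(N')_T},$$

where $(x)_k$ is the falling factorial. Moving one unit from a larger count to a smaller one cannot decrease this product. Thus the indicator of $E$ is Schur-concave in the counts.

Rinott's theorem gives $p^{\otimes T}(E)\le U(E)$ for every $p$ supported on $[m']$. The same holds for general $p$, because conditioning $p$ on $[m']$ can only increase $p^{\otimes T}(E)$. Therefore

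$$\mathrm{TV}(P,P')\ge P(E)-U(E)=\mathrm{TV}(P,U).$$

If $m<N'$, then $m'>m/2$. If $m\ge N'$, then $\sqrt{m'}\,T/N'=\sqrt{T^2/N'}\ge\min\{1,T^2/N'\}$. In both cases, the bound of Gilboa and Gueron is at least $(c_0/3)\,r_m(N,T)$.

**Part 3.** Use an urn with $N/2$ zeros and $N/2$ ones. The event of observing exactly these counts has probability $1$. Under any product law, and hence under any mixture, its probability is at most $\binom N{N/2}2^{-N}\le N^{-1/2}$. ∎

## D Proof of Theorem 3

*Proof.* The lower bound follows from the triangle inequality

$$d_T(R^s,R^{s'})\le d_T(R^s,R')+d_T(R^{s'},R').$$

For the upper bound, let $R'$ be the averaged bandit for $Q_t=\delta_{R_t}$. Appendix B shows that $d_T(R^\sigma,R')\le r_m(N,T)$, and this step does not use stationarity. For each policy, $P_T^\pi(R^\sigma)$ is the average of $P_T^\pi(R^{s'})$ over all injections $s'$. Convexity gives $d_T(R^s,R^\sigma)\le\Delta_{N,T}(R)$ for every $s$. The triangle inequality completes the proof. ∎

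We now recover Existing Theorem 1. Let $R$ be stationary, so that $\Delta_{N,T}(R)=0$ by (1). Let $R^{(N)}$ be its averaged bandit for the window $N$. Each $R^{(N)}_{t,a}$ has the law of $R_{1,a}$, so the laws of these bandits are tight on $(\mathbb R^K)^{\mathbb N}$. Any subsequential weak limit $R'$ is exchangeable.

For fixed $T$, we have $d_T(R,R^{(N)})\to0$. Hence $(R'_{t,a_t})_{t\in[T]}$ has the law of $(R_{t,a_t})_{t\in[T]}$ for every action sequence. By (1), $R$ and $R'$ are equivalent.

Conversely, every vector $(R_{t_k,a_k})_k$ with distinct timesteps is observed under some deterministic action sequence. If $R$ is equivalent to an exchangeable bandit, the law of this vector therefore does not depend on the timesteps.

## E Proof of Theorem 4

We begin by sharpening the data-processing step in (3). The comparison of second derivatives used here is standard [16].

**Lemma 3 (Contraction).** *For every distribution $\nu$ on $[N]$,*

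$$\mathrm{KL}(\nu W\|uW)\le\min\{1,\kappa(W)\}\,\mathrm{KL}(\nu\|u).$$

*Proof.* The factor $1$ is the data-processing inequality. For the other factor, let $\zeta=u+s(\nu-u)$ with $0\le s<1$. Put $f(s)=\mathrm{KL}(\zeta\|u)$ and $g(s)=\mathrm{KL}(\zeta W\|uW)$. Both functions and their first derivatives vanish at $0$, and

$$f''(s)=\sum_i\frac{(\nu_i-u_i)^2}{\zeta_i},\qquad g''(s)=\int\frac{\big(\sum_i(\nu_i-u_i)w_i\big)^2}{\sum_i\zeta_iw_i}\,d\lambda.$$

Since $\sum_i(\nu_i-u_i)=0$, we may center $w_i$ at its mean under $\zeta$ in the last numerator. The Cauchy–Schwarz inequality then bounds that numerator by $f''(s)\,\mathrm{Var}_{i\sim\zeta}(w_i)$. Thus $g''\le\kappa(W)f''$. Integrating twice and letting $s\to1$ proves the claim. ∎

We now prove Theorem 4.

*Proof.* By Lemma 1, it suffices to treat fixed lists. Put $\eta=\min\{1,\kappa\}$. Using Lemma 3 in (3), and then applying (5), gives the first bound.

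**Splitting the channel.** For the second bound, we use Doeblin's decomposition. Let $p=\varepsilon/2$, and define the probability densities

$$g^a=\frac{\min_iw_i^a}{\varepsilon(W^a)},\qquad v_i^a=\frac{w_i^a-p\,g^a}{1-p}.$$

Since $w_i^a\ge2p\,g^a$, we have $v_i^a\ge w_i^a/(2(1-p))$. Also, $\mathrm{Var}_\nu(v_i^a)=\mathrm{Var}_\nu(w_i^a)/(1-p)^2$ pointwise. The list $V^a$ with densities $v_i^a$ therefore has capacity at most $2\kappa/(1-p)$.

We realize the shuffled experiment as follows. Each timestep is independently *erased* with probability $p$. At an erased timestep, $Y_t$ has density $g^{A_t}$. Otherwise, it has density $v^{A_t}_{\sigma(t)}$. The policy still sees only the history.

Let $F_t$ consist of $H_t$ and the first $t$ erasure indicators. Let $e_t\sim\mathrm{Binomial}(t,p)$ count those erasures, and put $\widetilde M_t=\mathbb I(\sigma(t+1);F_t)\ge M_t$.

Given $F_t$, the law of $\sigma$ has the form required by Lemma 2, with $D$ the set of unerased timesteps up to $t$. Thus $n=N-t+e_t$. The next action and the next erasure indicator are conditionally independent of $\sigma$, and an erased observation carries no information about $\sigma$. The argument for (4) now gives, for $1\le j\le N-1$,

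$$\widetilde M_j-\widetilde M_{j-1}\le(1-p)\cdot\frac{2\kappa}{1-p}\cdot\mathbb E\big[(N-j+e_{j-1})^{-2}\big].$$

Consequently,

$$\mathrm{KL}(P\|P')\le\eta\sum_{t=0}^{T-1}\widetilde M_t\le2\eta\kappa\sum_{j=1}^{T-1}(T-j)\,\mathbb E\big[(N-j+e_{j-1})^{-2}\big].\tag{6}$$

**Bounding the sum.** The variable $X=N-j-1+e_{j-1}$ is a sum of independent Bernoulli variables, some of which may be constant. If $x=\mathbb E[X]$, then $\mathbb E[z^X]\le e^{-x(1-z)}$ for $z\in[0,1]$. Hence

$$
\mathbb E\Big[\frac1{(1+X)^2}\Big]\le\mathbb E\Big[\frac{2}{(1+X)(2+X)}\Big]=2\int_0^1(1-z)\,\mathbb E[z^X]\,dz\le\min\Big\{1,\frac2{x^2}\Big\}\le\frac6{(1+x)^2}.
$$

Moreover, $1+x=N-j+p(j-1)\ge\max\{N-j,\,p(N-1)\}$. The right side of (6) is therefore at most $12\eta\kappa S$, where

$$S=\sum_{j=1}^{T-1}\frac{T-j}{\max\{N-j,\,p(N-1)\}^2}.$$

If $T\le N/2$, then $S\le2T^2/N^2$. If $T>N/2$, we use $T-j\le N-j$ to get

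$$S\le\sum_{k=1}^{N-1}\frac1{\max\{k,p(N-1)\}}\le\int_0^{N-1}\frac{dk}{\max\{k,p(N-1)\}}=1+\log\frac1p.$$

In both cases, $S\le4\log(2e/\varepsilon)\,T^2/N^2$. This proves the second bound. ∎

## F Proof of Theorem 5 and Corollary 1

*Proof of Theorem 5.* By Lemma 1, it suffices to treat fixed lists of capacity at most $\kappa$. Expectations in this proof refer to the independent experiment, and $\operatorname{avg}$ denotes a uniform average.

**A potential function.** Define

$$\ell_t(i)=\frac{w_i^{A_t}(Y_t)}{\frac1N\sum_jw_j^{A_t}(Y_t)}.$$

The factors contributed by the policy cancel in the likelihood ratio. Hence $L=dP/dP'$ is the average of $\prod_{t\le T}\ell_t(s(t))$ over all injections $s:[T]\to[N]$.

Let $b=\lfloor(N-T)/2\rfloor$. For $0\le t\le T$ and $S\subset[N]$ of size $b+t$, let $\rho_t(S)$ be the average of $\prod_{j\le t}\ell_j(s(j))$ over injections $s:[t]\to S$. Set

$$Z_t=\operatorname*{avg}_{|S|=b+t}\rho_t(S)^2.$$

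Then $Z_0=1$. Since $L=\operatorname{avg}_S\rho_T(S)$, we also have $L^2\le Z_T$.

**One step.** Fix $t<T$ and write $k=b+t$. For $|S'|=k+1$,

$$\rho_{t+1}(S')=\frac1{k+1}\sum_{i\in S'}\ell_{t+1}(i)\,\rho_t(S'\setminus\{i\}).\tag{7}$$

Condition on $(H_t,A_{t+1})$, and let $G_{ij}$ be the conditional expectation of $\ell_{t+1}(i)\ell_{t+1}(j)$. Up to scaling, this is the matrix that [7] associates with a fixed channel. It is symmetric and has nonnegative entries.

Each $\ell_{t+1}(i)$ has conditional mean $1$, and $\sum_i\ell_{t+1}(i)=N$. Thus $\Gamma=G-\mathbf 1\mathbf 1^\top$ is a covariance matrix with $\Gamma\mathbf 1=0$. Its trace is

$$\sum_i\chi^2\big(W_i^{A_{t+1}}\,\|\,uW^{A_{t+1}}\big)\le N\kappa.$$

We square (7), take conditional expectations, and apply $G_{ij}xy\le G_{ij}(x^2+y^2)/2$ to each term. After substituting $S=S'\setminus\{i\}$, we obtain

$$
\mathbb E[Z_{t+1}\mid H_t,A_{t+1}]\le\operatorname*{avg}_{|S|=k}\ \frac{\rho_t(S)^2}{(k+1)(N-k)}\sum_{i\notin S}\ \sum_{j\in S\cup\{i\}}G_{ij}.
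$$

Because $\Gamma\mathbf 1=0$ and $\Gamma$ is positive semidefinite, the double sum equals

$$(k+1)(N-k)+\sum_{i\notin S}\Gamma_{ii}-\mathbf 1_S^\top\Gamma\mathbf 1_S\ \le\ (k+1)(N-k)+N\kappa.$$

This bound holds whichever action the policy selects. Therefore

$$\mathbb E[Z_{t+1}]\le\Big(1+\frac{N\kappa}{(k+1)(N-k)}\Big)\mathbb E[Z_t]\le\exp\Big(\frac{\kappa}{k+1}+\frac{\kappa}{N-k}\Big)\mathbb E[Z_t].$$

**Iteration.** As $k$ runs from $b$ to $b+T-1$, each of $k+1$ and $N-k$ runs over $T$ consecutive integers that are at least $b+1$. It follows that

$$\log\mathbb E[L^2]\le2\kappa\sum_{j=b+1}^{b+T}\frac1j\le2\kappa\int_{b+1/2}^{b+T+1/2}\frac{dx}x=2\kappa\log\Big(1+\frac{2T}{2b+1}\Big).$$

Since $2b+1\ge\max\{N-T,1\}$, we conclude that $1+\chi^2(P\|P')\le C^{2\kappa}$. The statement about events follows from the Cauchy–Schwarz inequality. ∎

*Proof of Corollary 1.* By Lemma 1, the policy has the same expected total reward in $R$ as in $R^\sigma$. Condition on $R_{1:N}$, take $W_i^a=\delta_{R_{i,a}}$, and put $\mu^*=\max_a\frac1N\sum_{i\le N}R_{i,a}$.

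The independent experiment is an i.i.d. bandit with rewards in $\mathcal V$ and best mean $\mu^*$. Hence the event $E=\{T\mu^*-\sum_{t\le T}Y_t>B\}$ satisfies $P'(E)\le\delta$. The bound just proved for fixed lists gives $P(E)\le(2N+1)^{m-1}\sqrt\delta$.

The quantity $T\mu^*-\sum_{t\le T}Y_t$ is at most $B$ outside $E$ and at most $T$ on $E$. Taking its expectation under $P$, and then averaging over $R_{1:N}$, proves the corollary. ∎
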